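# The Optimal Error Exponent for Unsupervised Text Classification

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sandler showed that documents drawn from two topics which are far apart in $L_1$ can be classified without labels, provided the collection is a large multiple of the dictionary. We determine how much text is really needed. For any number of topics, assuming only pairwise separation, we find the optimal trade-off between collection size, document length, dictionary size and error. Classification remains possible when the whole collection has fewer words than the dictionary. The error exponent has three regimes. For a fixed number of topics and small separation we find the exact leading constant in each: $1/8$, $1/16$ and $e/8$. A polynomial-time algorithm approaches these constants, and labeled training data would not improve them.

## 1. INTRODUCTION

How many unlabeled documents, and of what length, does it take to sort a collection by topic? Building on joint work with Kleinberg [12], Sandler [20, Theorem 3.3] considered two equally represented topics at $L_1$ distance $\Gamma$ over $n$ words. His theorem says that $f(\Gamma,\varepsilon,\delta)\,n$ documents of length $g(\Gamma,\varepsilon,\delta)$ suffice to classify all but an $\varepsilon$ fraction with probability $1-\delta$. The polynomials $f$ and $g$ are unspecified, and the case of more topics is left open.

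We consider $k$ topics at pairwise distance at least $\Gamma$, each with at least $r$ documents of length $s$. The topics may be linearly dependent, and word frequencies are unrestricted. Put

$$\rho=\frac{rs}{n},\qquad \Phi=s\cdot\min\{\Gamma^2,\ \rho\Gamma^4,\ \rho^2\Gamma^4\}.$$

Let $\mathcal R$ be the best worst-case expected fraction of misclassified documents. We prove three results.

**The optimal trade-off for every $k$** (Theorems 3.2 and 4.3). With absolute constants,

$$c\,e^{-C\Phi}\le \mathcal R\le 2k\,e^{-c\Phi}.$$

The lower bound assumes $\Gamma\le c$ and $n\ge C\log k$. In that range, an error $\varepsilon\le\min(c,1/k)$ is achievable exactly when, up to absolute constants,

$$s\gtrsim\frac{\log(1/\varepsilon)}{\Gamma^2}\quad\text{and}\quad r\gtrsim n\left(\frac{\log(1/\varepsilon)}{s^2\Gamma^4}+\frac{\sqrt{\log(1/\varepsilon)}}{s^{3/2}\Gamma^2}\right).$$

**The exact exponent** (Theorem 4.3). Fix $k$, keep $n\ge C\log k$, and let $\Gamma\to0$ and $r,\Phi\to\infty$. Then $\mathcal R=e^{-(1+o(1))\Phi^*}$, where:

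| Regime | Condition | $\Phi^*$ |
|---|---|---|
| I | $\rho\Gamma^2\to\infty$ | $s\Gamma^2/8$ |
| II | $\rho\to\infty,\ \rho\Gamma^2\to0$ | $s\rho\Gamma^4/16$ |
| III | $\rho\to0$ | $e\,s\rho^2\Gamma^4/8$ |

**Polynomial time** (Theorem 3.4). A polynomial-time algorithm comes arbitrarily close to these exponents. It also has a non-asymptotic guarantee for growing $k$.

**Earlier work.** Topics can be estimated from a number of short documents linear or nearly linear in $n$ [11, 19]. In regimes II and III there is too little text to estimate them to accuracy $\Gamma$.

The closest result concerns supervised classification. Gerber and Polyanskiy [8] and Gerber, Han and Polyanskiy [7] determined, up to constants, when one sample can be classified using labeled samples from two distributions. The three terms of $\Phi$ are theirs. We show that the labels can be dispensed with, and we find the constants.

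Kumar, Pote and Scarlett [13] cluster distributions with a number of samples optimal up to a logarithm; see [14] for a non-adaptive variant. Their learner chooses the sample sizes and draws long samples from a few exemplars. A collection of equally short documents has no such exemplars.

Exponential error bounds are known for Gaussian mixtures [9, 15] and bipartite block models [3, 16]. Regimes I and II are analogues of Ndaoud's Gaussian exponent [15]. Regime III arises from uneven word frequencies.

**Algorithm overview.** Both of our algorithms score a word by comparing its counts in two groups of documents. The first lets all candidate partitions compete in a tournament, which takes exponential time. The second finds an almost pure core of each topic by semidefinite programming, and then tests each document against the cores.

Section 2 fixes the model, Section 3 presents the algorithms, and Section 4 proves the lower bounds. We end with open problems.

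*Remark 1.* Several tools are borrowed. Normalizing by observed counts comes from closeness testing [4], and the rule for choosing the tournament winner is Birgé's [2]. The semidefinite program is a variant of Peng and Wei's [18], analyzed with ideas from [9, 10]. Leave-one-out refinement follows [6]. The hard instances combine Paninski's perturbation [17] with the heavy elements of [1].

## 2. GENERATIVE TEXT MODEL

There are $m$ documents, a dictionary of $n$ words, and $k\ge2$ topics. Topic $a$ is a distribution $W_a$ on the dictionary, and $\|W_a-W_b\|_1\ge\Gamma$ for $a\neq b$, where $0<\Gamma\le1$. Document $d$ consists of $s$ independent words from $W_{\sigma(d)}$. Each topic has at least $r\ge2$ documents. The algorithms may use $n,k,r,s,\Gamma$.

We write $\kappa=m/r\ge k$. For a set $I$ of documents, $p_I$ is the average of $W_{\sigma(d)}$ over $d\in I$, and $\bar W$ is the average over all documents.

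For two classifications, $\operatorname{dist}(\sigma,\tau)$ is the number of documents on which they differ, minimized over renamings of the topics. The *error* of an output $\hat\sigma$ is $\operatorname{dist}(\sigma,\hat\sigma)/m$. The risk $\mathcal R$ is the minimax expected error over collections in which every topic has between $r$ and $2r$ documents.

A sequence of parameters is *regular* if $\Gamma\to0$, $r\to\infty$, $\Phi\to\infty$, and it lies in one of the regimes I–III. A quantity is *negligible* if, for every fixed $K$, it is eventually below $e^{-K\Phi}$.

The positive constants $c,C$ may change from line to line. We use standard facts on sub-Gaussian and sub-exponential variables from [22]. Set

$$D=\frac{r^2s^2\Gamma^2}{n+rs},\qquad V_0=\min(n,rs).$$

Since $D\ge \frac12 rs\Gamma^2\min(1,\rho)$ and $D/V_0\ge\rho\Gamma^2/2$,

$$\min(D,\ D^2/V_0)\ge r\Phi/4. \tag{1}$$

**Pieces.** We cut each document into at most four consecutive pieces. A piece of *rate* $\ell$ and *cap* $\ell'$ has an independently drawn $\mathrm{Poisson}(\ell)$ length, conditioned to be at most $\ell'$. The caps sum to $s$, and always $\ell'-\ell\ge cs$. Let $X^{(i)}_d$ be the vector of word counts in piece $i$ of document $d$.

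In the *Poisson model* we drop the conditioning. All counts are then independent Poisson variables, with means $\ell W_{\sigma(d)}(w)$. Each conditioning event has probability at least $1-e^{-cs}$. So for $s\ge C$ and every event $\mathcal E$,

$$\Pr[\mathcal E]\le\exp(8me^{-cs})\,\Pr\nolimits_{\rm Poisson}[\mathcal E]. \tag{2}$$

Note that $s\ge\Phi$. We call an occurrence of a word a *token*.

## 3. ALGORITHM AND ANALYSIS

### 3.1 Scoring words

Suppose that, independently for each word $w$, there are $N_w\sim\mathrm{Poisson}(\lambda_w)$ tokens carrying i.i.d. marks in $[-1,1]$. Let $S_w$ be the sum of the marks, and put $y_w=\mathbf E S_w$ and $L=\sum_w\lambda_w$.

DEFINITION 1 (SCORES). *For $0<\alpha\le1$ let*

$$g(N)=\frac{\alpha}{N+1}+(1-\alpha)\mathbf 1_{N=1},\qquad h_w=g(N_w)S_w,\qquad U=\sum_w\lambda_wh_w^2 .$$

Thus $|h_w|\le1$. A small $\alpha$ favors words seen exactly once, which turns out to be optimal in regime III.

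Put $\varphi_w=\mathbf E\,g(N_w+1)$. We write $x\cdot y$ for the ordinary scalar product, $\langle x,y\rangle=\sum_w\varphi_wx_wy_w$, and $\|x\|^2=\langle x,x\rangle$. From Jensen's inequality and the formula $\mathbf E\frac1{N+2}=(\lambda-1+e^{-\lambda})/\lambda^2$ we get

$$\frac{\alpha}{2+\lambda_w}+(1-\alpha)e^{-\lambda_w}\le\varphi_w\le\frac1{1+\lambda_w}. \tag{3}$$

Define

$$(H,V)=\begin{cases}\big(2n+L,\ \min(n,2L)\big)&\alpha=1,\\[2pt] \big(n(1-\alpha)^{-2}+3L\alpha^{-2},\ (e^{-1}+\alpha)L\big)&\alpha<1.\end{cases}$$

In both cases $\min(n,2L)\le6V$. Also $\sum_w1/\varphi_w\le H$ by (3); for $\alpha<1$, treat $\lambda_w\le\alpha$ and $\lambda_w>\alpha$ separately. Cauchy–Schwarz gives

$$\|x\|^2\ge\|x\|_1^2/H. \tag{4}$$

LEMMA 3.1. *For every vector $x$ and $0\le t\le c$, with constants depending only on $\alpha$,*

$$\mathbf E\,e^{x\cdot h+tU}\le\exp\Big(\langle x,y\rangle+C\|x\|^2+(t+Ct^2)(\|y\|^2+V)\Big).$$

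PROOF. Consider one word and drop its index. The identity $\mathbf E[Nf(N)]=\lambda\mathbf Ef(N+1)$ gives $\mathbf Eh=\varphi y$ and

$$\lambda\mathbf Eh^2\le\lambda^2\mathbf Eg(N+1)^2+y^2\,\mathbf E[Ng(N+1)^2].$$

The second term is at most $\varphi y^2$, because $Ng(N+1)\le1$. Since $g(N+1)^2\le\mathbf 1_{N=0}+\alpha/(N+1)$, the first term is at most $(e^{-1}+\alpha)\lambda$. For $\alpha=1$ it is also at most $\lambda^2\mathbf E\frac1{(N+1)(N+2)}\le1$. Hence $\mathbf EU\le\|y\|^2+V$.

Next we show that $\zeta=h-\mathbf Eh$ has sub-Gaussian norm at most $C/\sqrt{1+\lambda}$. This is clear for $\lambda\le1$. For $\lambda>1$, note that $h$ is a convex combination of $S\mathbf 1_{N=1}$ and $S/(N+1)$. The first is bounded by 1 and is nonzero with probability at most $e^{-\lambda/2}$. For the second, let $\mu$ be the mean mark. Hoeffding's inequality gives, for $0<z\le2$,

$$\Pr\Big[\Big|\frac S{N+1}-\mu\Big|>z+\frac2\lambda\Big]\le\Pr[N<\lambda/2]+2e^{-\lambda z^2/4}\le3e^{-\lambda z^2/32}.$$

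For $z>2$ the probability is zero. This proves the claim.

Finally,

$$x\cdot h+tU=\langle x,y\rangle+t\,\mathbf EU+\sum_w(x_w+2t\lambda_w\varphi_wy_w)\zeta_w+t\sum_w\lambda_w(\zeta_w^2-\mathbf E\zeta_w^2).$$

Separate the two sums by Cauchy–Schwarz. By (3), the first contributes at most $\exp(C\|x\|^2+Ct^2\|y\|^2)$. The summands $\lambda_w(\zeta_w^2-\mathbf E\zeta_w^2)$ have sub-exponential norms at most $C\min(1,\lambda_w)$. So the second contributes at most $\exp(Ct^2\min(n,L))\le\exp(Ct^2V)$. $\square$

### 3.2 Classification with any number of topics

A *candidate* is a partition of the documents into $k$ classes, each of size at least $r$. To compare two candidates, we test whether the documents on which they disagree look more like their classmates under the first or under the second.

ALGORITHM 1 (TOURNAMENT).
Input: The documents, each cut into three pieces of rate $\ell=s/6$ and cap $s/3$.
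Output: A classification $\hat\sigma$.
Description: Let $M=r\ell$ and $D_1=M^2\Gamma^2/(n+M)$.

1. Each pair of candidates, taken in a fixed order $(\pi,\tau)$, plays one match.
   - (a) Let $u_d$ be the fraction of the $\tau$-class of $d$ lying outside its $\pi$-class. Define $v_d$ with the roles reversed. Put $\omega_d=(u_d+v_d)/2$, $u=\sum u_d$ and $v=\sum v_d$.
   - (b) For sets $I,J$ of $r$ documents, mark the tokens in piece 1 of $I$ by $+1$ and those in piece 2 of $J$ by $-1$. Let $h^{IJ}$ be the scores, with $\alpha=1$.
   - (c) Let $\operatorname{Av}_d$ be the average over all $r$-subsets $I$ of the $\pi$-class of $d$ and $J$ of its $\tau$-class. Compute
   $$T=\sum_d\omega_d\operatorname{Av}_d\ h^{IJ}\cdot\Big(2X_d^{(3)}-\frac1r\sum_{d'\in I}X_{d'}^{(3)}-\frac1r\sum_{d'\in J}X_{d'}^{(3)}\Big).$$
   - (d) Candidate $\pi$ wins if $T>D_1(u-v)/(64r)$. Otherwise $\tau$ wins.
2. The *radius* of a candidate is its largest distance to a candidate that beats it, or 0 if there is none. Output a candidate of least radius.

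THEOREM 3.2 (ANY NUMBER OF TOPICS). *If $0<\varepsilon\le1$ and $\Phi\ge C\log(k/\varepsilon)$, then Algorithm 1 has error at most $\varepsilon$, except with probability $\exp(-c\Phi(\lfloor\varepsilon m\rfloor+1))$. Consequently $\mathcal R\le2ke^{-c\Phi}$. The constants are absolute.*

PROOF. We work in the Poisson model, and first show that for each rival $\tau$,

$$\Pr[\sigma\text{ loses to }\tau]\le e^{-c\Phi\operatorname{dist}(\sigma,\tau)}. \tag{5}$$

Exchanging the two candidates and the first two pieces changes the signs of $T$ and $u-v$. So we may take $\pi=\sigma$, counting ties as losses. For a pair $I,J$ we have $\lambda=M(p_I+p_J)$, $y=M(p_I-p_J)$ and $V\le V_0$. Under $\operatorname{Av}_d$ we also have $p_I=W_{\sigma(d)}$.

*The third piece.* Write $T=\sum_{d',w}f_{d'w}X^{(3)}_{d'w}$. For every document $d'$,

$$\sum_d\frac{\omega_d}r\operatorname{Av}_d\mathbf 1_{d'\in I}\le1,\qquad \sum_d\frac{\omega_d}r\operatorname{Av}_d\mathbf 1_{d'\in J}\le1. \tag{6}$$

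Indeed, in a class of size $j$, each of the $j$ members selects $d'$ with probability $r/j$. So $f_{d'w}$ is a combination of scores whose coefficients have absolute values summing to at most 4. Thus $|f_{d'w}|\le4$, and Cauchy–Schwarz gives

$$\sum_{d',w}\ell W_{\sigma(d')}(w)f_{d'w}^2\le4\ell\sum_d\omega_d\operatorname{Av}_d\sum_w(3p_I+p_J)(w)\,h_w^2\le12\sum_d\frac{\omega_d}r\operatorname{Av}_dU.$$

Given the first two pieces, $T$ has mean $\sum_d\frac{\omega_d}r\operatorname{Av}_d\,y\cdot h$. Using $e^z\le1+z+z^2$ for $|z|\le1$, we obtain for $0<\theta\le1/4$

$$\mathbf E\big[e^{-\theta T}\mid X^{(1)},X^{(2)}\big]\le\exp\Big(\sum_d\frac{\omega_d}r\operatorname{Av}_d\big(-\theta\,y\cdot h+12\theta^2U\big)\Big).$$

*The first two pieces.* We use Finner's inequality [5]. Let $F_j\ge0$ be functions of independent variables and let $t_j\ge0$ be weights. If, for each variable, the functions depending on it have total weight at most 1, then $\mathbf E\prod F_j^{t_j}\le\prod(\mathbf EF_j)^{t_j}$.

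For the variables $X^{(1)}_{d'}$ and $X^{(2)}_{d'}$, this hypothesis is (6). Applying Lemma 3.1 to each factor gives, for $\theta\le c$,

$$\mathbf Ee^{-\theta T}\le\exp\Big(\sum_d\frac{\omega_d}r\operatorname{Av}_d\big(-\tfrac\theta2\|y\|^2+C\theta^2V_0\big)\Big).$$

*The signal.* For a $\tau$-class $K$ and any distribution $p$,

$$\sum_{d\in K}u_d\|W_{\sigma(d)}-p\|_1^2=\frac1{|K|}\sum_{\substack{d,d'\in K\\ \sigma(d)\ne\sigma(d')}}\|W_{\sigma(d)}-p\|_1^2\ge\frac{\Gamma^2}4\sum_{d\in K}u_d .$$

Here we paired $(d,d')$ with $(d',d)$ and used the triangle inequality. Take $p=p_J$, average over $J$, and apply (4). This gives $\sum_d\omega_d\operatorname{Av}_d\|y\|^2\ge D_1u/16$. By Markov's inequality, $\sigma$ loses with probability at most

$$\exp\Big(-\frac{u+v}r\Big(\frac{\theta D_1}{64}-C\theta^2V_0\Big)\Big).$$

We have $D_1\ge D/36$. With $\theta=c\min(1,D/V_0)$ and (1), the bound is at most $e^{-c\Phi(u+v)}$.

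If $u_d,v_d<1/2$, the intersection of the two classes of $d$ is a strict majority of both. Such intersections form a partial matching of the classes. Therefore $\operatorname{dist}(\sigma,\tau)\le2(u+v)$, and (5) follows.

*The winner.* If $\hat\sigma\ne\sigma$, one of them beats the other, so $\operatorname{dist}(\sigma,\hat\sigma)$ is at most the radius of $\sigma$. At most $(ekm/j)^j$ candidates lie at distance $j$ from $\sigma$. With $j_0=\lfloor\varepsilon m\rfloor+1$, the failure probability is therefore at most

$$\sum_{j\ge j_0}(ek/\varepsilon)^je^{-c\Phi j}\le e^{-c\Phi j_0/2}.$$

The factor in (2) is at most $e^{8j_0}$ and is absorbed. For the bound on $\mathcal R$, take $\varepsilon=ke^{-\Phi/C}$; the bound is trivial if this exceeds 1. $\square$

In particular, $\Phi\ge C\log(k/(\varepsilon\delta))$ gives the conclusion of Sandler's theorem, for every $k$.

### 3.3 Finding topic cores

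For the rest of Section 3, fix $0<\beta\le\eta\le1/100$. Constants may depend on these two numbers. Pieces 1, 2 and 3 now have rate $\eta s$ and cap $2\eta s$. Piece 4 has rate $\ell=(1-7\eta)s$ and cap $(1-6\eta)s$.

A few documents from a distant topic can hide the difference between two close topics. We therefore measure the impurity of a core by distances, using

$$\|x\|_*^2=r^2s^2\sum_w\frac{x_w^2}{1+ms\bar W(w)},\qquad D_*=\frac{r^2s^2\Gamma^2}{n+ms}.$$

By Cauchy–Schwarz, $\|x\|_*^2\ge D_*\|x\|_1^2/\Gamma^2$.

ALGORITHM 2 (FINDING CORES).
Input: The first pieces $X=X^{(1)}$.
Output: Sets of documents $S_1,\dots,S_k$.
Description:

1. With $N_w=\sum_dX_{dw}$, compute $A_{dd'}=\sum_{w:N_w\ge2}(X_{dw}X_{d'w}-\mathbf 1_{d=d'}X_{dw})/N_w$.
2. Maximize $\operatorname{tr}(AB)$, to within $1/r$, subject to
$$B\succeq0,\qquad B_{dd'}\ge0,\qquad B\mathbf 1=\mathbf 1,\qquad \operatorname{tr}B=k,\qquad B_{dd}\le1/r.$$
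3. Call a row of $B$ *central* if at least $r/2$ rows lie within $L_1$ distance $1/5$ of it. Choose a maximal family of central rows with pairwise distances above 1.
4. For each chosen row, output the documents whose rows lie within $2/5$ of it.

LEMMA 3.3. *Let $\Phi\ge C\kappa^6$. In the Poisson model, except with probability $e^{-cm\Phi/\kappa^5}$, Algorithm 2 outputs $k$ disjoint sets which, after renaming, satisfy*

$$|S_a|\ge(1-\beta)r,\qquad\sum_{d\in S_a}\|W_{\sigma(d)}-W_a\|_*^2\le\beta rD_*/\kappa .$$

PROOF. Put $V_*=\min(n,ms)$ and $t=\xi m\Phi/\kappa^5$, for a small constant $\xi$. We have $D_*\ge D/\kappa$ and $D_*/V_*\ge\rho\Gamma^2/(2\kappa)$. As in (1), both $D_*/\kappa$ and $D_*^2/(\kappa^2V_*)$ are at least $m\Phi/(4\kappa^5)$. Hence

$$t+\sqrt{tV_*}\le6\sqrt\xi\,D_*/\kappa. \tag{7}$$

Discard the words with $\bar W(w)=0$. The total $N_w$ is Poisson with mean $\Lambda_w=\eta ms\bar W(w)$. Given the totals, the tokens of $w$ fall into documents independently, with law

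$$\nu_w(d)=\frac{W_{\sigma(d)}(w)}{m\bar W(w)}\le\frac1r .$$

Write $\nu_w[a]$ for the value of $\nu_w$ on the documents of topic $a$, and put $\Delta_{ab}=\sum_w(N_w-1)_+(\nu_w[a]-\nu_w[b])^2$.

*The totals.* For $0\le\theta\le1$ and $N\sim\mathrm{Poisson}(\Lambda)$,

$$\mathbf Ee^{-\theta(N-1)_+}\le\exp\big(-c\theta\Lambda^2/(1+\Lambda)\big).$$

To see this, bound the left side by $e^{\theta-\Lambda\theta/2}$ when $\Lambda\ge4$, and by $1-\frac\theta2\Pr[N=2]$ otherwise. Apply this to each word with $\theta=r^2(\nu_w[a]-\nu_w[b])^2$, and use Markov's inequality and (7). Except with probability $k^2e^{-t}$,

$$r^2\Delta_{ab}\ge c\|W_a-W_b\|_*^2\quad\text{for all }a,b. \tag{8}$$

Also $\sum N_w\le ms$ except with probability $e^{-t}$, and then at most $V_*$ words occur. Condition on such totals. Below, sums run over words with $N_w\ge2$.

*Expanding $A$.* Write the indicator vector of the document holding the $i$-th token of $w$ as $\nu_w+z_{wi}$. Then $A=A_0+G+G^\top+Q$, where

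$$A_0=\sum_w(N_w-1)\nu_w\nu_w^\top,\quad G=\sum_w\frac{N_w-1}{N_w}\sum_iz_{wi}\nu_w^\top,\quad Q=\sum_w\frac1{N_w}\sum_{i\ne j}z_{wi}z_{wj}^\top .$$

Let $B^*$ be the feasible matrix whose row $d$ is uniform on the true class of $d$. Note that $B^*\nu_w=\nu_w$. Put $\mathcal L=\sum_{d,d'}B_{dd'}\Delta_{\sigma(d)\sigma(d')}$. Since $B$ is symmetric and stochastic,

$$\operatorname{tr}(A_0(B-B^*))=-\mathcal L/2.$$

*The linear term.* For any map $\tau$ from documents to topics, define

$$f^\tau_w(d)=\nu_w[\tau(d)]-\nu_w(d),\quad G_\tau=\sum_w\frac{N_w-1}{N_w}\sum_iz_{wi}\cdot f_w^\tau,\quad \mathcal L_\tau=\sum_d\Delta_{\sigma(d)\tau(d)}.$$

The terms of $G_\tau$ are independent, centered and bounded by $2/r$. Their total variance is at most $\mathcal L_\tau/r$. Thus $\mathbf Ee^{rG_\tau/8}\le e^{r\mathcal L_\tau/64}$. So except with probability $k^me^{-t}$, we have $G_\tau\le\mathcal L_\tau/8+8t/r$ for all $\tau$.

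Average this inequality over a random $\tau$, obtained by drawing $d'$ from row $d$ of $B$ and setting $\tau(d)=\sigma(d')$. The average of $f^\tau_w$ is $(B-B^*)\nu_w$, so

$$\operatorname{tr}(G(B-B^*))\le\mathcal L/8+8t/r.$$

*The quadratic term.* Fix sign vectors $u,v$. The contribution of one word to $u^\top Qv$ is centered. It equals a product of two variables of sub-Gaussian norm $O(1)$, minus a term bounded by 4. Bernstein's inequality and a union bound give $|u^\top Qv|\le C(t+\sqrt{tV_*})$ for all $u,v$, except with probability $2\cdot4^me^{-t}$.

Grothendieck's inequality [22] says that $|\operatorname{tr}(QZ)|\le2\max_{u,v}u^\top Qv$ whenever $Z\succeq0$ has diagonal at most 1. We apply it to $rB$ and $rB^*$.

Since $\operatorname{tr}(A(B-B^*))\ge-1/r$, the three estimates give $\mathcal L\le C(t+\sqrt{tV_*})/r$. For small $\xi$, (7) and (8) then yield

$$\sum_{d,d'}B_{dd'}\|W_{\sigma(d)}-W_{\sigma(d')}\|_*^2\le\frac{\beta rD_*}{200\kappa}. \tag{9}$$

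The failure probabilities sum to at most $e^{-t/2}$, because $\Phi\ge C\kappa^6$.

*Rounding.* By (9), the total mass $\mu$ that $B$ puts between different topics is at most $\beta r/(200\kappa)$. The eigenvalues of $B$ lie in $[0,1]$, so $\|B\|_F^2\le k$, and

$$\|B-B^*\|_F^2\le2k-2\operatorname{tr}(BB^*)\le2\mu/r.$$

The rows therefore satisfy $\sum_d\|B_d-B_d^*\|_1^2\le\beta r/100$. So all but $\beta r$ rows are *accurate*, meaning within $1/10$ of the corresponding row of $B^*$.

Every accurate row is central. Every central row lies within $1/5$ of an accurate row, hence within $3/10$ of a row of $B^*$. Distinct rows of $B^*$ are at distance 2, so step 3 chooses exactly one row for each topic.

The set $S_a$ then contains all accurate documents of topic $a$. Each of its rows is within $7/10$ of the uniform distribution on that topic, and so puts more than half of its mass there. This gives disjointness and, with (9), the stated bound. $\square$

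### 3.4 Joining the parts

Let $q=\lceil(1-\beta)r\rceil-1\ge r/3$ and $M=q\ell$. Use $\alpha=\eta$ if $\rho\le1$, and $\alpha=1$ otherwise.

ALGORITHM 3 (POLYNOMIAL-TIME CLASSIFICATION).
Input: The documents, cut into four pieces.
Output: A classification $\hat\sigma$.
Description:

1. Run Algorithm 2. If it does not return $k$ disjoint sets of size above $q$, output anything.
2. For each document $d$ and each pair of topics $\{a,b\}$:
   - (a) Let $I$ and $J$ be the first $q$ documents of $S_a\setminus\{d\}$ and $S_b\setminus\{d\}$.
   - (b) Mark the tokens in piece 4 of $I$ by $+1$ and those in piece 4 of $J$ by $-1$. Add each token in piece 2 of the collection with probability $q/m$, marked 0. Compute the scores $h$.
   - (c) With $Y=\sum_{d'\in I\cup J}X^{(3)}_{d'}$, prefer $a$ if $h\cdot X_d^{(4)}>\frac{\ell}{2\eta qs}\,h\cdot Y$. Otherwise prefer $b$.
3. Assign $d$ to the topic preferred to all others, if there is one, and arbitrarily otherwise.

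THEOREM 3.4 (POLYNOMIAL TIME).

*(a) There are absolute choices of $\eta,\beta,c,C$ such that, whenever $\Phi\ge C\kappa^6$, Algorithm 3 has expected error at most $e^{-c\Phi}+e^{-cm\Phi/\kappa^5}$.*

*(b) For every $\delta>0$, along any regular sequence with $\kappa$ bounded, a polynomial-time algorithm eventually has expected error at most $e^{-(1-\delta)\Phi^*}$.*

PROOF. Work in the Poisson model, and condition on first pieces for which Lemma 3.3 holds. Fix a document $d$ of topic $a$ and a rival topic $b$. The test is symmetric in the two topics apart from ties, which we count as errors. In the notation of Section 3.1,

$$\lambda=M(p_I+p_J)+\eta qs\bar W,\qquad y=M(p_I-p_J),\qquad L\le2qs,\qquad V\le2V_0.$$

*Impurity.* Put $D_0=(1-\eta)^2M^2\Gamma^2/H$. Then $D_0\ge cD$, with $c$ independent of $\beta$. By convexity, $\|p_I-W_a\|_*^2$ and $\|p_J-W_b\|_*^2$ are at most $3\beta D_*/\kappa$. The corresponding $L_1$ distances are at most $\sqrt{3\beta}\,\Gamma$.

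Because of the tokens marked 0, (3) gives $\varphi_w\le(3\kappa/\eta)/(1+ms\bar W(w))$. Hence $\|M(p_I-W_a)\|^2\le9\beta D/\eta$. Choose $\beta$ small in terms of $\eta$, with $\sqrt{3\beta}\le\eta/2$. Using (4), we obtain

$$\|y\|^2\ge D_0,\qquad\|M(p_I-W_a)\|\le\eta\|y\|.$$

So the vector $x=MW_a-M(p_I+p_J)/2$ satisfies $\langle x,y\rangle\ge(\frac12-\eta)\|y\|^2$ and $\|x\|\le\|y\|$.

*Training.* Except with probability $4e^{-cr\Phi}$, all of the following hold:

$$x\cdot h\ge(\tfrac12-2\eta)\|y\|^2,\qquad U\le(1+\eta)(\|y\|^2+V),$$

$$\sum_wh_w^2\le6V,\qquad h\cdot(Y-\mathbf EY)\le2\eta^2\|y\|^2 .$$

The first two follow from Lemma 3.1 and Markov's inequality, with exponent $c\|y\|^2$. The third holds whenever there are at most $2L$ marked tokens. The fourth is Bernstein's inequality given $h$: the variance is at most $U$, since $\mathbf EY\le\lambda$. Its exponent is $c\min(\|y\|^2,\|y\|^4/V)$. By (1), all these exponents are at least $cr\Phi$.

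*Testing.* Condition on these events, which do not involve $X_d^{(4)}$. The mean of $h\cdot X_d^{(4)}$ exceeds the threshold by at least $(\frac12-3\eta)\|y\|^2/q$. To bound the variance, use $MW_a(w)\le\lambda_w/2+|x_w|$ and

$$|x_w|h_w^2\le\eta(1+\lambda_w)h_w^2+\frac{x_w^2}{\eta(1+\lambda_w)}.$$

These give

$$q\operatorname{Var}(h\cdot X_d^{(4)})=\sum_wMW_a(w)h_w^2\le(\tfrac12+8\eta)V+C\|y\|^2.$$

Since $|h_w|\le1$, the centered log moment generating function at $-\theta$ is at most $\theta^2e^\theta/2$ times the variance. So for $\theta$ at most a small constant $\theta_0$, the test errs with probability at most

$$\exp\Big(-\frac1q\Big[\theta(\tfrac12-4\eta)D_0-\theta^2(\tfrac14+5\eta)V\Big]\Big).$$

Take $\theta=\min(\theta_0,D_0/V)$.

Now return to the true model. The failure probabilities of Lemma 3.3 and of training absorb the factor in (2), which is at most $e^{8m}$. The piece $X_d^{(4)}$ is still independent of the others, and its conditioning costs a factor of at most 2. Thus each document is misclassified with probability at most

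$$2k\exp\Big(-\frac{1/4-9\eta}{q}\min\Big(\theta_0D_0,\frac{D_0^2}V\Big)\Big)+e^{-cm\Phi/\kappa^5}. \tag{10}$$

With $\eta=1/100$ and (1), this proves (a).

For (b), the last term of (10) is negligible. We treat the regimes in turn.

*Regime II.* Eventually $D_0\ge(1-O(\eta))rs\Gamma^2/2$ and $V\le n$. As $\rho\Gamma^2\to0$, the exponent in (10) is at least $(1-O(\eta))s\rho\Gamma^4/16$.

*Regime III.* Eventually $D_0\ge(1-O(\eta))r^2s^2\Gamma^2/n$ and $V\le2(e^{-1}+\eta)rs$. The exponent is at least $(1-O(\eta))\,e\,s\rho^2\Gamma^4/8$.

*Regime I.* Here we replace steps 2(b) and 2(c) by Scheffé's test. It uses the last $s'=\lfloor(1-2\eta)s\rfloor$ words of each document, which are independent of piece 1. Let $\hat W_a,\hat W_b$ be the empirical distributions of these words in $I$ and $J$.

By Hoeffding's inequality and a union bound over sets of words, $\|\hat W_a-p_I\|_1\le\eta\Gamma$ except with probability $2^ne^{-qs'\eta^2\Gamma^2/2}$, which is negligible. So we may assume $\|\hat W_a-W_a\|_1\le2\eta\Gamma$, and likewise for $b$.

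Let $F=\{w:\hat W_a(w)>\hat W_b(w)\}$. Compare the frequency of $F$ in $d$ with the midpoint of $\hat W_a(F)$ and $\hat W_b(F)$. Under either topic the margin is at least $(1-8\eta)\Gamma/4$. The test therefore errs with probability at most $\exp(-s'(1-8\eta)^2\Gamma^2/8)$.

In each regime, taking $\eta$ small proves (b). $\square$

## 4. LOWER BOUNDS

Our lower bounds come from a supervised problem. A pair $P_+,P_-$ of distributions on $n$ words, with $\|P_+-P_-\|_1\ge\Gamma$, is drawn from a prior. We see $rs$ words from each, and $s$ more from $P_z$, where $z$ is a uniform sign. Let $\mathcal T(n,r,s,\Gamma)$ be the least probability of guessing $z$ wrongly, maximized over priors. It is nonincreasing in $r$ and $s$.

We begin with a form of the bound of Shannon, Gallager and Berlekamp [21].

LEMMA 4.1. *Let $P,P'$ be discrete laws with the same support which are exchanged by an involution. Suppose $\mathsf h=\sum(\sqrt P-\sqrt{P'})^2\le1$. Then every test between them based on $j$ independent draws has average error at least $\frac12(1-\mathsf h/2)^je^{-\sqrt{2j\mathsf h}}$.*

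PROOF. Let $Q=\sqrt{PP'}/(1-\mathsf h/2)$ and $Z=\log(P/P')$. The least error equals

$$\tfrac12(1-\mathsf h/2)^j\ \mathbf E_{Q}\,e^{-|Z_1+\dots+Z_j|/2}.$$

By symmetry, $\mathbf E_QZ=0$. Since $(\sqrt P-\sqrt{P'})^2=4\sqrt{PP'}\sinh^2(Z/4)$, we have $\mathbf E_QZ^2\le8\mathsf h$. Now apply Jensen's inequality. $\square$

LEMMA 4.2. *Let $n\ge2$. Along regular sequences, $\mathcal T\ge e^{-(1+o(1))\Phi^*}$. Moreover $\mathcal T\ge ce^{-C\Phi}$ whenever $\Gamma\le c$, with absolute constants.*

PROOF. In regime I, take $P_\pm=(\frac12\pm\frac\Gamma4,\frac12\mp\frac\Gamma4)$. Then $\mathsf h\sim\Gamma^2/4$, and Lemma 4.1 with $j=s$ gives the claim.

*The prior in regimes II and III.* Fix a small $\eta>0$. Each word is independently *heavy* with probability $\pi$, and otherwise *light*. A light word gets a uniform sign $\omega_w$. Define intensities $\mu_\pm(w)=1/(2r)$ for heavy words and $\mu_\pm(w)=\lambda(1\pm\gamma\omega_w)/(2r)$ for light words, with these parameters:

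| Regime | $\pi$ | $\lambda$ | $\gamma$ |
|---|---|---|---|
| II | $0$ | $2(1+\eta)\rho$ | $(1+\eta)\Gamma/2$ |
| III | $2\rho$ | $2\eta\rho$ | $(1+\eta)^2\Gamma/(2\eta)$ |

In both cases $\lambda\gamma=(1+\eta)^2\rho\Gamma$. Let $Z_\pm=\|\mu_\pm\|_1$ and $P_\pm=\mu_\pm/Z_\pm$.

Call the draw *good* if $|\sum_{w\text{ light}}\omega_w|\le\eta n/10$ and the number of heavy words is within a factor $1\pm\eta/10$ of $\pi n$. For a good draw, $|Z_\pm/s-(1+\eta)|\le\eta/10+o(1)$, and eventually

$$\|P_+-P_-\|_1\ge\frac{\|\mu_+-\mu_-\|_1-|Z_+-Z_-|}{Z_+}\ge\frac{(1+\eta)^2(1-\eta/10-o(1))}{1+1.1\eta+o(1)}\,\Gamma\ge\Gamma.$$

Consider the experiment in which we see independent Poisson counts with mean vectors $r\mu_+$, $r\mu_-$ and $\mu_z$. We have $\Phi=o(s)$ and $\Phi\le n\rho^2\Gamma^4/r=o(n)$. So by Chernoff bounds, except with negligible probability, the draw is good and the three samples have at least $rs$, $rs$ and $s$ words. We can then run the best supervised test for the prior conditioned on good draws. The least error in the Poisson experiment is therefore at most $\mathcal T$ plus a negligible quantity.

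*One word.* Given $z$, the triples of counts $(N_+,N_-,N')$ are i.i.d. over words. Their two possible laws are exchanged by swapping $N_+$ and $N_-$. We estimate $\mathsf h$ for these laws.

Put $N=N_++N_-+N'$ and $\lambda'=\lambda/(2r)$. Let $P_0$ be the Poisson law with means $(\lambda/2,\lambda/2,\lambda')$. Relative to $P_0$, a light word has density $g_z=\frac12\sum_\omega F_\omega G_{z\omega}$, where

$$F_\omega=(1+\gamma\omega)^{N_+}(1-\gamma\omega)^{N_-},\qquad G_\omega=e^{-\lambda'\gamma\omega}(1+\gamma\omega)^{N'}.$$

Thus $g_+-g_-=\frac12(F_+-F_-)(G_+-G_-)$. For $u>0$, the Poisson generating function gives

$$\mathbf E_0\big[u^N(g_+-g_-)^2\big]=2e^{(\lambda+\lambda')(u-1)}\sinh(u\lambda\gamma^2)\Big(e^{u\lambda'\gamma^2}\cosh\big(2\lambda'\gamma(u-1)\big)-e^{-u\lambda'\gamma^2}\Big).$$

In both regimes $\lambda\gamma^2\to0$. If also $u$ is bounded, $\lambda(u-1)\to0$ and $\lambda'(u-1)^2=o(u)$, then

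$$\mathbf E_0\big[u^N(g_+-g_-)^2\big]\sim2u^2\lambda^2\gamma^4/r. \tag{11}$$

We combine this with $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/(4\min(p,p'))$.

In regime II, the inequality of arithmetic and geometric means gives $g_\pm\ge(1-\gamma^2)^{N/2}$. Applying (11) with $u=(1-\gamma^2)^{-1/2}$,

$$\frac{n\mathsf h}2\le(1+o(1))\frac{n\lambda^2\gamma^4}{4r}=(1+o(1))(1+\eta)^6\,\frac{s\rho\Gamma^4}{16}.$$

In regime III, both laws are at least $\pi$ times the law of a heavy word. That law has density $\lambda^{-N}e^{-(1-\lambda)(1+1/(2r))}$ relative to $P_0$. We may apply (11) with $u=\lambda$, because $r\to\infty$. This gives

$$\frac{n\mathsf h}2\le(1+o(1))\frac{e\,n\lambda^4\gamma^4}{4\pi r}=(1+o(1))(1+\eta)^8\,\frac{e\,s\rho^2\Gamma^4}{8}.$$

In both cases $\mathsf h\to0$. Apply Lemma 4.1 with $j=n$, and then let $\eta\to0$. This proves the first claim.

*All parameters.* There is an integer $K\ge2$ such that $\mathcal T\ge e^{-\Phi}$ whenever $\Gamma\le1/K$, both $r,\Phi\ge K$, and neither $\rho$ nor $\rho\Gamma^2$ lies in $[1/K,K]$. Otherwise the counterexamples for $K=2,3,\dots$ would contain a regular subsequence. This would contradict the first claim, since along it $\Phi^*\le e\Phi/8$.

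Now take any parameters with $\Gamma\le1/K$. Double $s$ until $\Phi\ge K$; each doubling multiplies $\Phi$ by between 2 and 8. Then multiply $r$ by $K$, $K^4$ or $K^7$. At least one of these choices puts both $\rho$ and $\rho\Gamma^2$ outside $[1/K,K]$. These changes do not increase $\mathcal T$, and the new value of $\Phi$ is at most $K^{14}\max(\Phi,8K)$. $\square$

THEOREM 4.3 (OPTIMAL ERROR). *There are absolute constants such that, for $k,r\ge2$, $n\ge C\log k$ and $\Gamma\le c$,*

$$ce^{-C\Phi}\le\mathcal R\le2ke^{-c\Phi}.$$

*For fixed $k$, along every regular sequence of such parameters, $\mathcal R=e^{-(1+o(1))\Phi^*}$.*

PROOF. The upper bounds are Theorems 3.2 and 3.4(b). For the lower bounds, let $j=\lceil8\log k\rceil$. We show that

$$\mathcal T\big(n-2j,\ r,\ s,\ \Gamma/(1-2\Gamma)\big)\le9\mathcal R. \tag{12}$$

The Gilbert–Varshamov bound gives $k$ binary strings of length $j$ at pairwise distance at least $j/4$. Reserve $2j$ words, one for each position and bit. Let $T_i$ be uniform on the $j$ words selected by string $i$. Then $\|T_i-T_{i'}\|_1\ge1/2$ for $i\ne i'$.

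Given a prior on the remaining words, draw $\lfloor k/2\rfloor$ independent pairs $P^i_\pm$ and form the topics $(1-2\Gamma)P_\pm^i+2\Gamma T_i$. If $k$ is odd, add an unused $T_i$ as the last topic. These $k$ topics are $\Gamma$-separated. Give each topic $r$ documents, and give each pair one extra document of uniform sign.

An instance of the supervised problem can supply the documents of a uniformly chosen pair $i$: replace each of its words, with probability $2\Gamma$, by a draw from $T_i$. Simulate the other documents, shuffle the collection, and run any classification algorithm. Answer $+$ exactly when the extra document of pair $i$ is placed with the first labeled document of $P_+^i$.

The answer is wrong only if one of these two documents is misclassified. Condition on the shuffled collection, its true labels and the output. By exchangeability, each of the two equals any given document with probability at most $1/(r\lfloor k/2\rfloor)\le4.5/m$. This proves (12).

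Now apply Lemma 4.2. The change of parameters in (12) alters $\Phi$ by a bounded factor. For fixed $k$ it alters $\Phi^*$ by a factor $1+o(1)$, because $n\to\infty$ in regimes II and III. $\square$

## 5. CONCLUSION AND FURTHER DIRECTIONS

For separated topics, the error of unsupervised classification is governed by the single quantity $\Phi$. In each of the three regimes its leading exponent is that of a supervised problem, and it can be approached in polynomial time.

Three questions remain open.

- Our general bounds differ by a factor of order $k$ outside the exponential. This leaves the exact requirement undetermined when $\log(1/\varepsilon)=o(\log k)$.
- The polynomial-time guarantee needs $\Phi\ge C\kappa^6$, whereas the tournament needs only $\Phi\ge C\log k$. We have not optimized the power of $\kappa$, and we do not know how much of this gap is inherent.
- We do not know the leading constants for fixed $\Gamma$, or on the boundaries $\rho\asymp1$ and $\rho\Gamma^2\asymp1$.
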